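# Per-user Privacy Accounting for Adaptive Query Evaluation with Foreign Keys and Self-Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under differential privacy (DP) with foreign keys, a single join-aggregate query can be answered with error close to the largest contribution of one user. Over a session of $k$ adaptive queries, composition multiplies this error by about $\sqrt k$, even if most users take part in few queries. Per-user budgets remove this loss when every join result belongs to one user, but they violate privacy when self-joins make users share results. We give per-user accounting for shared results, for SPJA queries with non-negative weights under $(\varepsilon,\delta)$-DP.

Our main mechanism, *Fade*, answers an unlimited number of adaptive queries and is private on every database. Given a budget $B$, each answer counts every result whose owners have so far contributed at most $B$ in total, and does not exceed the true answer. Both statements hold with probability $1-\beta$, up to an additive error of $O(B\varepsilon^{-2}\log\frac1\delta\log\frac1{\beta\delta})$. This error is independent of the number of queries, the size of the database, and the number of users over budget. Fade stores one number per user and solves no linear program.

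A second mechanism, *Ramp*, charges each user only the root of the sum of their squared contributions. It requires a constant number of owners per result and public bounds on the numbers of users and queries, and its overhead is polylogarithmic for constant $\varepsilon$.

**Additional Key Words and Phrases:** Differential privacy, SPJA query, foreign-key constraint, individual privacy accounting

## 1 Introduction

Dong et al. [7] showed how to answer a select-project-join-aggregate (SPJA) query under differential privacy when users are linked to their data by foreign keys (FKs). Their mechanisms, R2T and OPT², have error close to the largest contribution that any user makes to the query. A database, however, is queried many times. If $k$ queries share a privacy budget through composition, each error bound grows by a factor of about $\sqrt k$. Much of this loss appears unnecessary.

*Example 1.1.* Let `Payment(payer, payee, product, amount)` have two FKs to `Customer`. An analyst asks for the total paid for one product after another, choosing each product after seeing the earlier answers. A typical customer deals in a few products, so only a few queries concern that customer. The mechanism cannot assume this: products partition the payments but not the customers, and some accounts deal in everything. Composition therefore charges every customer for every query. □

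### 1.1 Per-user Budgets

When each join result has a single owner, there is a known remedy [11, 14]. Give every user a budget, charge each query to the users who contribute to it, and stop using a user's data once their budget is spent. The noise is calibrated to the budget, whatever the number of queries, and the session can continue for the users who have budget left.

The privacy proof rests on one fact: whether a user has been dropped depends only on that user's data and on the public queries.

### 1.2 Why Self-Joins Break Per-user Budgets

With self-joins, a result has several owners and this fact is false. Both obvious ways of charging the owners fail.

*Example 1.2.* Give each user a budget of one result, and discard a result if any owner has no budget left.

Suppose first that users are charged for all their results, including discarded ones. Let the first query count one result shared by a user $h$ with each of $n$ other users. Let the second count a perfect matching on those $n$ users. The second filtered answer is $0$ if $h$ is present and $n/2$ otherwise. This is essentially Example 1.2 of [7].

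Suppose instead that users are charged only for retained results. Take users $v_0,\dots,v_n$, and let query $t$ count one result owned by $v_{t-1}$ and $v_t$. The filtered answers are $1,0,1,0,\dots$ with $v_0$ and $0,1,0,1,\dots$ without $v_0$.

In both cases, independent noise of constant scale cannot hide one user as $n$ grows. □

The linear program used by R2T controls the sensitivity of one total. It does not resolve the second case, where each answer changes by only 1 but all the answers change. Nor can one program be solved for the whole session, since each answer is due before the next query is known.

### 1.3 Our Contributions

We show that per-user budgets are possible with shared results. Call the sum of a user's contributions to the queries so far their *exposure*.

**Fade (Section 5).** For any budget $B$, there is an $(\varepsilon,\delta)$-DP mechanism for an unlimited number of adaptive SPJA queries with non-negative weights such that each answer, with probability $1-\beta$, satisfies

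$$Q_t^B(\mathbf I)-\alpha\ \le\ \tilde y_t\ \le\ Q_t(\mathbf I)+\alpha,\qquad \alpha=O\Big(\frac{B}{\varepsilon^2}\log\frac1\delta\,\log\frac1{\beta\delta}\Big).$$

Here $Q_t^B$ counts the results whose owners have total exposure at most $B$. Nothing is assumed about the instance, the global sensitivity, or the number of owners of a result. The error is within a factor $O(\varepsilon^{-1}\log\frac1\delta\log\frac1{\beta\delta})$ of what is necessary for a single query without self-joins.

The budget need not be chosen in advance. If results have at most $\ell$ owners, racing several budgets as in R2T gives error $\tilde O(\ell E_t^*/\varepsilon^2)$ on query $t$. Here $E_t^*$ is the largest exposure *among the users who contribute to that query*. This version uses a public upper bound on contributions, which enters the running time but not the error.

The proof has two steps. First, we let the weight of a result fall gradually with the load already carried by its owners. The update never increases the Euclidean distance between two load vectors. As a consequence, deleting a user causes a bounded total *squared* change in the weights over the entire session.

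This does not bound the sensitivity of an answer, since many small changes can add up. The second step uses the fact that small changes matter only for partly weighted results. If those have mass $g$, noise proportional to $\sqrt g$ hides the changes. They are also over budget, so the answer has room proportional to $g$ to move in either direction, and the extra noise fits in that room.

**Ramp (Section 6).** Fade charges contributions linearly. With single owners, Gaussian noise allows the smaller charge $(\sum_t \text{contribution}_t^2)^{1/2}$ [14], which we call the *quadratic exposure*. Ramp attains this charge for shared results, given public bounds $n$ and $k$ on the numbers of users and queries. Its overhead is $O_\ell\big((\log^2(nk/\beta\delta)/\varepsilon)^{2^\ell-1}\big)$, so it is intended for constant $\ell$.

The table compares the guarantees for constant $\varepsilon$ and $\ell$, ignoring logarithms.

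| Mechanism | Shared results | Adaptive queries | Error on query $t$ |
|---|---|---|---|
| R2T or OPT² [7] with composition | yes | yes | $\sqrt k$ times the largest contribution to $Q_t$ |
| PMSJA [8] | yes | no | largest quadratic exposure in the database (root mean square over the batch) |
| Individual filter [14] | no | yes | the quadratic budget, with users over budget dropped |
| Fade | yes | yes, unlimited | largest exposure among contributors to $Q_t$ |
| Ramp | yes | yes | largest quadratic exposure among contributors to $Q_t$ |

### 1.4 Organization

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 defines exposure and gives the limits on what can be expected. Sections 5 and 6 present the two mechanisms. Section 7 discusses extensions and open questions.

## 2 Related Work

We use the FK privacy policy of Kotsogiannis et al. [19], which includes node-DP for graphs. Dong et al. [7], building on the linear program of Kasiviswanathan et al. [18], obtain instance-optimal error for one SJA query. PMSJA [8] extends this to a batch of queries, and DP-S4S [20] accelerates both by sampling. The batch must be known in advance, and its error bound depends on the heaviest user of the whole batch.

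Per-user accounting is due to Ebadi et al. [11] for pure DP and to Feldman and Zrnic [14] for Rényi DP. Cohen and Lyu [6] develop related charging schemes. These methods drop an individual without changing the charges of any other individual.

For shared records, Jain et al. [17] bound the degrees of a graph stream, but stop answering when too many nodes have high degree. Ganesh et al. [15] bound contributions in a hypergraph whose structure is not protected. Bobocea and Smith [2] study gradient descent under full node-DP.

The closest work is that of Aden-Ali et al. [1]. They use noisy per-node counters to project a simple graph to bounded degree, so that the retained edges of other nodes are distributed almost identically with or without a given node. They note that the projection adapts to dynamic graphs, and they leave hypergraphs open. Their budget counts a node's edges. Ours must cover weighted results with more owners, which adaptive queries may use repeatedly.

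Ramp uses their idea of hiding a user behind the other users' noisy counters, an argument related to the billboard model of Hsu et al. [16]. It also uses tree-based counters [5, 10] and, as in streaming kernelization [12], counters for every subset of a result's owners. What it adds is a hierarchy of quadratic counters that supports a Euclidean budget across queries.

Fade takes a different route and does not privatize its truncation decisions. Several of its ingredients are classical. Load-dependent prices come from online packing [3]. Our update is a proximal step, and such steps are non-expansive [22]; non-expansive updates also underlie privacy amplification by iteration [13]. Raskhodnikova and Smith [21] use a quadratic objective to stabilize a flow. Privately checking local sensitivity before adding noise goes back to Dwork and Lei [9]. To our knowledge, the session-wide stability bound (Lemma 5.3) and the absorption of noise by over-budget results (Theorem 5.6) are new.

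## 3 Preliminaries

### 3.1 Database Queries

The *users* of an instance $\mathbf I$ are the tuples of its primary private relation. Each result $q$ of a join has a set $D(q)$ of *owners*: the users referenced, directly or through a chain of FKs, by the tuples that form $q$. We write $\ell$ for an upper bound on $|D(q)|$ when one is needed. For example, $\ell=3$ for triangle counting under node-DP.

An SPJA query selects some join results and projects them to a set of distinct *outputs*. The selected results that project to an output $p$ are its *witnesses*. The query assigns $p$ a weight $\psi(p)\ge0$, depending only on the attribute values of $p$, and

$$Q(\mathbf I)=\sum_p\psi(p).$$

Each witness $q$ of $p$ gets the weight $\psi(q)=\psi(p)$. From now on, "result" means a selected join result of positive weight. An SJA query is the case in which each output is its own only witness. The *contribution* of user $u$ is

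$$S_Q(\mathbf I,u)=\sum_{q:\,u\in D(q)}\psi(q).$$

### 3.2 DP for Sessions with FK Constraints

Let $\mathbf I-h$ be the instance obtained by deleting user $h$ and all tuples that reference $h$. The instances $\mathbf I$ and $\mathbf I-h$ are neighbors. We need only one property of the relational model: the results of a query on $\mathbf I-h$ are its results on $\mathbf I$ that are not owned by $h$, with the same weights and owners.

Two distributions are *$(\varepsilon,\delta)$-indistinguishable* if each gives every event at most $e^\varepsilon$ times the probability given by the other, plus $\delta$. In a *session*, an analyst chooses $Q_t$ after seeing the answers to $Q_1,\dots,Q_{t-1}$.

*Definition 3.1.* An interactive mechanism is $(\varepsilon,\delta)$-DP if, for every analyst, every permitted finite session length, and every pair of neighbors, the analyst's two views are $(\varepsilon,\delta)$-indistinguishable.

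It suffices to consider deterministic analysts. Throughout, $0<\varepsilon\le1$ and $0<\beta,\delta\le1/2$, and $\log$ has base 2. We assume exact real arithmetic and exact Gaussian sampling.

### 3.3 The Gaussian Mechanism

We need the following form of adaptive Gaussian composition. The argument is standard.

**Lemma 3.2.** *Let $P$ and $P'$ be distributions of $(Y_1,\dots,Y_m)$. Suppose that, given $Y_1,\dots,Y_{i-1}$, the variable $Y_i$ is Gaussian with mean $f_i$ under $P$, mean $f_i'$ under $P'$, and standard deviation $\sigma_i>0$ under both. These three quantities may depend on $Y_1,\dots,Y_{i-1}$. Put*

$$W=\sum_i\frac{(f_i-f_i')^2}{\sigma_i^2},\qquad \mu^2=\frac{\varepsilon^2}{4\ln(1/\eta)},\qquad 0<\eta\le\tfrac12 .$$

*If $\Pr[W>\mu^2]\le\eta$ under both distributions, then they are $(\varepsilon,2\eta)$-indistinguishable.*

*Proof.* Let $a_i=(f_i-f_i')/\sigma_i$. Under $P$, write $Y_i=f_i+\sigma_iZ_i$ with independent standard Gaussians $Z_i$. The log-likelihood ratio is $\sum_i a_iZ_i+W/2$.

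For every $\theta$, the variable $\exp(\theta\sum_i a_iZ_i-\theta^2W/2)$ has mean 1. Markov's inequality with $\theta=\sqrt{2\ln(1/\eta)}/\mu$ gives

$$\Pr\Big[\sum_i a_iZ_i>\varepsilon/\sqrt2\ \text{ and }\ W\le\mu^2\Big]\le\eta .$$

Since $\varepsilon/\sqrt2+\mu^2/2\le\varepsilon$, the log-likelihood ratio exceeds $\varepsilon$ with probability at most $2\eta$. The same holds with $P$ and $P'$ exchanged. □

## 4 Exposure and the Limits of Per-user Accounting

*Exposure.* For one query, the benchmark in [7] is $\max_uS_Q(\mathbf I,u)$. This is the downward local sensitivity for SJA queries and the indirect sensitivity for SPJA queries. For a session, define the exposure and the quadratic exposure of $u$ by

$$E_t(u)=\sum_{s\le t}S_{Q_s}(\mathbf I,u),\qquad F_t(u)=\Big(\sum_{s\le t}S_{Q_s}(\mathbf I,u)^2\Big)^{1/2}.$$

These depend only on the instance and the queries, and not on what a mechanism has retained.

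Let $E_t^*$ and $F_t^*$ be their maxima over the users with $S_{Q_t}(\mathbf I,u)>0$, raised to 1 if smaller or undefined. For $t=1$, both equal the benchmark of [7] whenever it is at least 1.

*The part of a query within budget.* Let $Q_t^B(\mathbf I)$ be the total weight of the outputs of $Q_t$ that have a witness $q$ with

$$\sum_{u\in D(q)}E_t(u)\le B.$$

We ask that the answer lie in the interval

$$\big[\,Q_t^B(\mathbf I)-\alpha,\ \ Q_t(\mathbf I)+\alpha\,\big]. \tag{1}$$

Thus outputs within budget must be counted, and the others may be counted in part. With $B=\ell\tau$, this covers every result whose owners each have exposure at most $\tau$.

*Lower bounds.* If (1) holds with probability $0.9$ and $\delta\le\varepsilon/10$, then $\alpha\ge\lfloor1/\varepsilon\rfloor B/2$. To see this, compare the empty instance with $m=\lfloor1/\varepsilon\rfloor$ users, each the sole owner of one result of weight $B$. If $\alpha<mB/2$, group privacy applied to the event that the answer exceeds $mB/2$ gives $0.9\le0.1e+me\delta<0.6$, a contradiction.

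Also, quadratic exposure cannot be replaced by a $p$-norm with $p>2$ at polylogarithmic overhead. Even with single owners and contributions in $\{0,1\}$, answering $k$ queries requires error $\tilde\Omega(\sqrt k)$ for constant $\varepsilon$ and $\delta=o(1/n)$ [4].

## 5 Fade: Unlimited Sessions with Linear Budgets

Fade keeps a secret *load* $L_u$ for each user, initially zero and carried over from query to query. Write $L(q)=\sum_{u\in D(q)}L_u$, and let

$$\operatorname{clip}(z)=\min\{1,\max\{0,z\}\},\qquad s(x)=3x^2-2x^3,\qquad \lambda=\ln(2/\delta).$$

---
**ALGORITHM 1:** Fade, answering one query with budget $B$ and noise scale $\sigma$

1. For each result $q$, in lexicographic order of attribute values:
   - set $x_q\leftarrow\operatorname{clip}\Big(\dfrac{2B-L(q)}{B+|D(q)|\,\psi(q)}\Big)$;
   - add $\psi(q)x_q$ to $L_u$ for every $u\in D(q)$.
2. For each output $p$, let $x_p$ be the largest $x_q$ among its witnesses.
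3. Set $y\leftarrow\sum_p\psi(p)\,s(x_p)$ and $r\leftarrow\big(\sum_p\psi(p)\,x_p^2(1-x_p)^2\big)^{1/2}$.
4. Draw independent standard Gaussians $Z,Z'$, and set $\tilde r\leftarrow r+\sigma Z$.
5. Return $\tilde y\leftarrow y+6\sigma\sqrt{\tilde r^2+\sigma^2\lambda}\;Z'$.
---

The number $y$ is the truncated answer, and $r^2$ measures the mass of the partly weighted outputs. After sorting and grouping, the algorithm uses $O(1+|D(q)|)$ operations per result.

*Example 5.1.* Run Fade with $B=2$ on the path in Example 1.2. The fraction retained in query $t$ is $x_t=1-x_{t-1}/4$, where $x_0=0$. With $v_0$ present, the fractions are $1,\frac34,\frac{13}{16},\dots$. Without $v_0$, they are $0,1,\frac34,\dots$. The differences are $(-\frac14)^{t-1}$, and their squares sum to at most $16/15$ however long the path is. □

### 5.1 Stability of the Weights

**Lemma 5.2.** *Let $L^+$ be the load vector just after result $q$ of query $t$ is processed.*

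1. *We have $x_q=\operatorname{clip}(2-L^+(q)/B)$. In particular, $x_q>0$ implies $L^+(q)\le2B-Bx_q$.*
2. *No load ever exceeds $2B$.*
3. *If $\sum_{u\in D(q)}E_t(u)\le B$, then $x_q=1$.*

*Proof.* We have $L^+(q)=L(q)+|D(q)|\psi(q)x_q$. If the fraction in step 1 lies in $[0,1]$, rearranging gives $Bx_q=2B-L^+(q)$. If it exceeds 1, then $L^+(q)<B$. If it is negative, then $L^+(q)=L(q)>2B$. This proves item 1.

A load $L_u$ increases only when $u\in D(q)$ and $x_q>0$, and then $L_u^+\le L^+(q)\le2B$. This proves item 2.

Finally, $L_u^+\le E_t(u)$ for every $u$. The hypothesis of item 3 thus gives $L^+(q)\le B$, and item 1 applies. □

Fix a user $h$ and any finite sequence of queries, and run the algorithm on both $\mathbf I$ and $\mathbf I-h$. Primes denote the second run. We set $L'_h=0$, and $x_q'=0$ for the results owned by $h$.

**Lemma 5.3.** *Summing over all results of all queries,*

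$$\sum_q\psi(q)(x_q-x_q')^2\le4B .$$

*Proof.* The two runs process their common results in the same order, so we may step through them together. Let $V=L-L'$. Processing $q$ adds $\psi(q)(x_q-x'_q)$ to the coordinates of $V$ in $D(q)$. Since $\|V^+\|_2^2-\|V\|_2^2\le2\langle V^+,V^+-V\rangle$, we have

$$\|V^+\|_2^2-\|V\|_2^2\le2\psi(q)\,(x_q-x_q')\,\big(L^+(q)-L'^+(q)\big). \tag{2}$$

Suppose $h\notin D(q)$. The function $z\mapsto\operatorname{clip}(2-z/B)$ is non-increasing and $(1/B)$-Lipschitz. By Lemma 5.2(1), the right side of (2) is at most

$$-2B\,\psi(q)(x_q-x'_q)^2 .$$

Suppose $h\in D(q)$. Then $x'_q=0$ and $L'^+(q)\ge0$. By Lemma 5.2(1), the right side of (2) is at most

$$2\psi(q)x_q(2B-Bx_q)=4B\,\psi(q)x_q-2B\,\psi(q)(x_q-x'_q)^2 .$$

Now sum over all steps. Initially $V=0$, and the terms $\psi(q)x_q$ with $h\in D(q)$ add up to the final load $L_h\le2B$. Hence

$$0\le\|V^{\rm final}\|_2^2\le8B^2-2B\sum_q\psi(q)(x_q-x'_q)^2 . \qquad\square$$

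Let $d_t^2$ be the part of the sum in Lemma 5.3 that comes from query $t$. Thus $\sum_td_t^2\le4B$.

**Lemma 5.4.** *For each query $t$,*

$$|r_t-r_t'|\le d_t,\qquad |y_t-y_t'|\le6\min\{r_t,r'_t\}\,d_t+3d_t^2 .$$

*Proof.* Give the value $x_p'=0$ to outputs that are absent from $\mathbf I-h$. This changes neither $y_t'$ nor $r_t'$. Then $x_p$ and $x'_p$ are maxima over the same set of witnesses, so $(x_p-x_p')^2$ is at most the sum of $(x_q-x_q')^2$ over those witnesses. Therefore

$$\sum_p\psi(p)(x_p-x'_p)^2\le d_t^2 .$$

The function $x(1-x)$ is 1-Lipschitz on $[0,1]$. The first claim follows from the triangle inequality in the $\psi$-weighted Euclidean norm.

On $[0,1]$, the derivative of $s$ is $6x(1-x)$, and its second derivative has absolute value at most 6. Taylor's theorem gives

$$|s(x_p)-s(x_p')|\le6x_p(1-x_p)\,|x_p-x'_p|+3(x_p-x_p')^2 .$$

Multiply by $\psi(p)$, sum, and apply Cauchy–Schwarz to obtain $|y_t-y'_t|\le6r_td_t+3d_t^2$. Expanding at $x'_p$ gives the same bound with $r_t'$. □

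### 5.2 Privacy and Utility

We prove privacy for several copies of Fade at once, since Section 5.3 needs this. Each copy has its own loads and noise and starts at a publicly fixed query. Only finitely many copies run on any one query.

**Lemma 5.5.** *Copies of Fade with parameters $(B_a,\sigma_a)$ are together $(\varepsilon,\delta)$-DP, for sessions of any length, provided that*

$$\sum_a\frac{B_a}{\sigma_a^2}\le\frac{\varepsilon^2}{240\lambda}.$$

*Proof.* Include every $\tilde r$ in the transcript. Given a prefix of the transcript, the queries asked so far are the same on $\mathbf I$ and $\mathbf I-h$, and they determine all loads in both runs. The standard deviation in step 5 is also determined by the prefix. So Lemma 3.2 applies, and it remains to bound $W$.

Index the pairs (query, copy) by $i$, in order of execution. Let $c_i=d_i^2/\sigma_i^2$, where $\sigma_i$ is the parameter of that copy. Lemma 5.3 holds for every query sequence, so on every transcript

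$$\sum_ic_i\le c:=\frac{\varepsilon^2}{60\lambda}.$$

In particular, $d_i\le\sigma_i$. The release of $\tilde r_i$ adds at most $c_i$ to $W$.

Whichever instance generates the transcript, its own value of $r$ is at most $|\tilde r_i|+\sigma_i|Z_i|$. Lemma 5.4 and Cauchy–Schwarz then give

$$(y_i-y_i')^2\le36d_i^2\big(|\tilde r_i|+\sigma_i(|Z_i|+\tfrac12)\big)^2\le36d_i^2\,(\tilde r_i^2+\sigma_i^2\lambda)\Big(1+\frac{2Z_i^2+1/2}{\lambda}\Big).$$

Divide by the variance $36\sigma_i^2(\tilde r_i^2+\sigma_i^2\lambda)$ and use $\lambda\ge1$. Counting both releases, we get

$$W\le\sum_ic_i\Big(\frac52+\frac{2Z_i^2}{\lambda}\Big).$$

Each $c_i$ is determined before $Z_i$ is drawn, and $\mathbb E\,e^{\theta Z^2}\le e^{2\theta}$ for $0\le\theta\le1/4$. Conditioning step by step yields

$$\mathbb E\exp\Big(\sum_i\frac{c_i(Z_i^2-2)}{4c}\Big)\le1 .$$

So with probability at least $1-\delta/2$, we have $\sum_ic_iZ_i^2\le2c+4c\lambda\le6c\lambda$. In that case $W\le15c=\varepsilon^2/(4\lambda)$. Lemma 3.2 with $\eta=\delta/2$ completes the proof. □

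*Utility Analysis.* The noise in step 5 grows with $r$, which can be arbitrarily large. However, $y$ is at least $r^2$ above $Q_t^B(\mathbf I)$ and at least $r^2$ below $Q_t(\mathbf I)$. This margin absorbs the part of the noise that depends on $r$.

**Theorem 5.6.** *Let $B>0$ and $\sigma^2=240B\lambda/\varepsilon^2$. Fade is $(\varepsilon,\delta)$-DP on all instances, for any number of adaptive SPJA queries with non-negative weights. For every $t$ and every history before the $t$-th answer, with probability at least $1-\beta$,*

$$Q_t^B(\mathbf I)-\alpha\le\tilde y_t\le Q_t(\mathbf I)+\alpha,$$

*where*

$$\alpha=\sigma^2\Big(36\ln\frac4\beta+3\lambda\Big)=O\Big(\frac B{\varepsilon^2}\log\frac1\delta\,\log\frac1{\beta\delta}\Big).$$

*Proof.* Privacy is Lemma 5.5 with one copy.

For $x\in[0,1]$, we have $s(x)\ge x^2$ and $1-s(x)=s(1-x)\ge(1-x)^2$. So both $s(x)$ and $1-s(x)$ are at least $x^2(1-x)^2$. By Lemma 5.2(3), every output counted in $Q_t^B(\mathbf I)$ has $x_p=1$. Such an output contributes its full weight to $y$ and nothing to $r$. Hence

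$$Q_t^B(\mathbf I)+r^2\le y\le Q_t(\mathbf I)-r^2. \tag{3}$$

With probability at least $1-\beta$, both $|Z|$ and $|Z'|$ are at most $z=\sqrt{2\ln(4/\beta)}$. In that case

$$|\tilde y-y|\le6\sigma z\,(r+\sigma z+\sigma\sqrt\lambda)\le r^2+18\sigma^2z^2+3\sigma^2\lambda=r^2+\alpha,$$

where we used $6\sigma zr\le r^2+9\sigma^2z^2$ and $6z\sqrt\lambda\le3z^2+3\lambda$. Combining this with (3) proves the theorem. □

### 5.3 Racing the Budgets

We remove the choice of $B$ by the device used in R2T [7]: shift each estimate down and return the largest. Fix a public number $G\ge1$. For $a=0,1,2,\dots$, set

$$B_a=2^a,\qquad \sigma_a^2=\frac{240\,(a+1)(a+2)\,2^a\lambda}{\varepsilon^2},\qquad \beta_a=\frac{\beta}{(a+1)(a+2)},$$

and let $\alpha_a=\sigma_a^2(36\ln(4/\beta_a)+3\lambda)$. Copy $a$ runs on query $t$ when $2^a\le2tG$. The answer is

$$\tilde Q_t=\max\Big\{0,\ \max_a\,(\tilde y_{t,a}-\alpha_a)\Big\}.$$

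**Corollary 5.7.** *This mechanism is $(\varepsilon,\delta)$-DP on all instances and for sessions of any length. For each $t$, with probability at least $1-\beta$, the following holds for all $B\in[1,tG]$:*

$$Q_t^B(\mathbf I)-O\Big(\frac{B\log^2(2B)}{\varepsilon^2}\log\frac1\delta\,\log\frac{\log(2B)}{\beta\delta}\Big)\le\tilde Q_t\le Q_t(\mathbf I).$$

*In particular, if the results of $Q_t$ have at most $\ell$ owners and $\ell E_t^*\le tG$, the error is $\tilde O(\ell E_t^*/\varepsilon^2)$. The hidden logarithms involve only $\ell E^*_t$, $1/\beta$ and $1/\delta$.*

*Proof.* Since $\sum_{a\ge0}1/((a+1)(a+2))=1$, Lemma 5.5 gives privacy.

The utility argument of Theorem 5.6 works for any $\sigma$. It also works for a copy that starts late, whose loads are still bounded by the exposures. By a union bound, with probability at least $1-\beta$ every running copy satisfies

$$Q_t^{B_a}(\mathbf I)-2\alpha_a\le\tilde y_{t,a}-\alpha_a\le Q_t(\mathbf I).$$

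Take $a=\lceil\log B\rceil$. For the last claim, $B=\ell E_t^*$ gives $Q_t^B(\mathbf I)=Q_t(\mathbf I)$. □

The condition $\ell E_t^*\le tG$ holds whenever $G/\ell\ge1$ bounds every user's contribution to a single query. Since $G$ affects only the number $O(\log(2tG))$ of running copies, it can be set very conservatively.

In Example 1.1, suppose that the customers who deal in the queried product each have exposure at most $\tau\ge1$. That query is then answered with error $\tilde O(\tau/\varepsilon^2)$. This holds however many queries came before it, and however many heavy accounts exist elsewhere in the database.

## 6 Ramp: Quadratic Budgets for a Constant Number of Owners

A user who contributes 1 to each of $m$ queries has exposure $m$ but quadratic exposure $\sqrt m$. This section achieves the smaller charge. We assume public bounds $\ell$ on the number of owners per result, $n\ge2$ on the number of users, and $k$ on the number of queries.

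For a budget $\tau>0$, let $\bar Q_t^\tau(\mathbf I)$ be the total weight of the outputs that have a witness all of whose owners satisfy $F_t(u)\le\tau$.

### 6.1 The Counters

In query $t$, the results with the same non-empty owner set $e$ form a *group*, of total weight $m_t(e)$. Ramp retains a weight $w_t(e)\le m_t(e)$, which starts at zero and only increases. For a non-empty set $T$ of users, define $v(T)\in\mathbb R^k$ by

$$v_t(T)=\sum_{e\supseteq T}w_t(e).$$

For each set $S$ of users and each $j$ with $1\le|S|\le j\le\ell$, we maintain the counter

$$X_{S,j}=\sum_{T\supseteq S,\ |T|=j}\|v(T)\|_2^2 .$$

The same formula gives zero when $|S|>j$ or $j>\ell$.

Our goal is to bound $X_{\{u\},1}=\|v(\{u\})\|_2^2$ for every user $u$. The other counters ensure that one user has little effect, in total, on the counters of sets that do not contain that user. A counter with $|S|=i$ has the scale

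$$b_{i,j}=2^\ell\tau^2\Lambda^{\,2^\ell-2^{i-1}-2^{j-1}},$$

where $\Lambda\ge1$ is set below. Comparing exponents gives

$$b_{i,j}\ge2^\ell\tau^2,\qquad b_{i+1,j}\,b_{1,j}=\frac{b_{i,j}^2}{\Lambda}\ \ (i<j),\qquad b_{1,j+1}\le\frac{b_{i,j}}{\Lambda}\ \ (j<\ell). \tag{4}$$

Each query is processed in $R+1$ rounds, where $R=\lceil\ell\log(2n)\rceil$. Number the rounds of the session from 1 to $N=k(R+1)$, and let $H=\lfloor\log N\rfloor+1$. Set $\eta=\delta/6$ and

$$\mu^2=\frac{\varepsilon^2}{4\ln(1/\eta)},\qquad \gamma^2=\frac1{2H\ln(2\ell n^\ell N/\eta)},\qquad \Lambda=\frac{2880\,\ell^22^\ell H}{\gamma^2\mu^2},\qquad \sigma^2=\frac{24\,b_{1,1}}{\mu^2}.$$

A counter of scale $b$ has an independent $\mathcal N(0,\gamma^2b^2)$ variable for each dyadic interval of rounds. At the start of a round, the preceding rounds split canonically into at most $H$ dyadic intervals. The counter's *noise* is the sum of their variables. Its *reading* is its current value plus this noise clipped to $[-b,b]$.

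There are at most $n^\ell$ non-empty sets of at most $\ell$ users, hence at most $\ell n^\ell$ counters. By the Gaussian tail bound and a union bound, clipping has any effect during the session with probability at most $\eta$.

---
**ALGORITHM 2:** Ramp, answering query $t$ with budget $\tau$

1. Mark every group of the query as active.
2. For $\rho=0,1,\dots,R$:
   - deactivate each group $e$ for which some counter $X_{S,j}$ with $S\subseteq e$ has a reading above $2b_{|S|,j}$;
   - for each group still active, set $w_t(e)\leftarrow2^{\rho-R}\min\{m_t(e),\tau\}$.
3. Give each result in group $e$ the fraction $x_q=w_t(e)/m_t(e)$, and each ownerless result $x_q=1$. Let $x_p$ be the largest fraction among the witnesses of $p$.
4. Return $\tilde y_t\leftarrow\sum_p\psi(p)x_p+\mathcal N(0,\sigma^2)$.
---

Counters and noise variables can be created when first needed. A query with $M$ results then takes $O_\ell(MRH)$ arithmetic and dictionary operations.

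**Lemma 6.1.** *Ramp has the following properties.*

1. *A counter of scale $b$ never exceeds $12b$. This requires only that its own noise be clipped, and holds whatever the other counters read.*
2. *If all owners of a result of $Q_t$ have $F_t(u)\le\tau$, then its fraction is 1.*

*Proof.* (1) The counter $X_{S,j}$ changes in a round only if a group containing $S$ stays active. Its reading is then at most $2b$, so its value before the round is at most $3b$.

In a round with $\rho\ge1$, each weight at most doubles, so the counter at most quadruples. In round $\rho=0$, the new weights sum to at most $n^\ell2^{-R}\tau\le2^{-\ell}\tau$. Each group has at most $2^\ell$ subsets, so the counter grows by at most $2^\ell(2^{-\ell}\tau)^2\le b$. In either case it ends at no more than $12b$.

(2) Let $e$ be the result's group. Then $m_t(e)\le\tau$. For $u\in S\subseteq e$, throughout query $t$,

$$X_{S,j}\le X_{\{u\},j}\le\sum_{t'\le t}v_{t'}(\{u\})\sum_{T\ni u,\,|T|=j}v_{t'}(T)\le2^\ell\|v(\{u\})\|_2^2\le2^\ell\tau^2 .$$

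By (4), the reading is at most $2b_{|S|,j}$. So the group stays active through round $R$ and is retained in full. □

### 6.2 Privacy and Utility

**Lemma 6.2.** *Ramp is $(\varepsilon,\delta)$-DP on instances with at most $n$ users.*

*Proof.* Fix $\mathbf I$ and $h$. Call a counter $X_{S,j}$ *external* if $h\notin S$. We first analyze a variant in which the noise of external counters is not clipped. Condition on the noise of all other counters.

*The transcript.* For each external counter and each dyadic interval, add to the transcript the counter's increase over the interval plus the interval's Gaussian variable. This entry is listed when the interval ends. Every external reading is then a sum of earlier transcript entries.

A prefix of the transcript therefore determines a run on $\mathbf I$ and a run on $\mathbf I-h$. We mark the latter with primes. A group that avoids $h$ consults only external counters, so it has the same weight in both runs. Lemma 3.2 applies, and we must bound $W$.

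*The answers.* The two means of answer $t$ differ by at most $v_t(\{h\})$. Lemma 6.1(1) applies on every transcript to the counters whose sets contain $h$. So the answers add at most

$$X_{\{h\},1}/\sigma^2\le12b_{1,1}/\sigma^2=\mu^2/2$$

to $W$.

*The counters.* Under either instance, with probability at least $1-\eta$, no external noise would have been clipped. Assume this event. The generating run then satisfies Lemma 6.1(1) for every counter. Since $X'_{S,j}\le X_{S,j}$, in both cases $X'_{S,j}\le12b_{|S|,j}$.

For an external counter, let $\Delta_{S,j}=X_{S,j}-X'_{S,j}$. This is a polynomial with non-negative coefficients in the retained weights, so it never decreases. Dyadic intervals of equal length are disjoint, and there are at most $H$ lengths. Hence the counter adds at most

$$\frac{H\,\Delta_{S,j}^2}{\gamma^2b_{|S|,j}^2}$$

to $W$. Here and below, all values are taken at the end of the session.

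Write $S+h$ for $S\cup\{h\}$, and let $i=|S|$. For $h\notin T$, we have $v(T)=v'(T)+v(T+h)$. For $h\in T$, we have $v'(T)=0$. Expanding the squares and applying Cauchy–Schwarz gives

$$\Delta_{S,j}\le X_{S+h,j}+2\sqrt{X'_{S,j}\,X_{S+h,j+1}}+X_{S+h,j+1}.$$

By Lemma 6.1(1) and (4), $X_{S+h,j+1}\le X_{\{h\},j+1}\le12b_{i,j}$. So the last two terms sum to at most $3\sqrt{12b_{i,j}X_{S+h,j+1}}$, and

$$\Delta_{S,j}^2\le2X_{S+h,j}^2+216\,b_{i,j}X_{S+h,j+1}. \tag{5}$$

For every $j'\le\ell$, counting the subsets of each $T\ni h$ gives

$$\sum_{|S|=i,\ h\notin S}X_{S+h,j'}=\binom{j'-1}{i}X_{\{h\},j'}\le6\cdot2^\ell\,b_{1,j'}. \tag{6}$$

The first term in (5) vanishes if $i=j$, and otherwise $X_{S+h,j}\le12b_{i+1,j}$. The second term vanishes if $j=\ell$. Omitting vanishing terms, (4)–(6) yield

$$\sum_{|S|=i,\ h\notin S}\Delta_{S,j}^2\le144\cdot2^\ell\,b_{i+1,j}b_{1,j}+1296\cdot2^\ell\,b_{i,j}b_{1,j+1}\le\frac{1440\cdot2^\ell}{\Lambda}\,b_{i,j}^2 .$$

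There are at most $\ell^2$ pairs $(i,j)$. The counters therefore add at most $1440\,\ell^22^\ell H/(\gamma^2\Lambda)=\mu^2/2$ to $W$.

*Conclusion.* By Lemma 3.2, the variant's two transcripts are $(\varepsilon,2\eta)$-indistinguishable. This remains true after averaging over the noise that we conditioned on. On each instance, the variant agrees with Ramp except with probability $\eta$. So Ramp's views are $(\varepsilon,(3+e^\varepsilon)\eta)$-indistinguishable, and $(3+e^\varepsilon)\eta\le\delta$. □

*Utility Analysis.* By Lemma 6.1(2), the mean of $\tilde y_t$ in step 4 always lies between $\bar Q_t^\tau(\mathbf I)$ and $Q_t(\mathbf I)$. It remains to bound the noise.

**Theorem 6.3.** *Fix $\ell$. For at most $n$ users and at most $k$ adaptive SPJA queries with non-negative weights and at most $\ell$ owners per result, Ramp is $(\varepsilon,\delta)$-DP. Each answer, with probability at least $1-\beta$, satisfies*

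$$\bar Q_t^\tau(\mathbf I)-\alpha\le\tilde y_t\le Q_t(\mathbf I)+\alpha,\qquad \alpha=O_\ell\bigg(\tau\Big(\frac{\log^2(nk/\beta\delta)}{\varepsilon}\Big)^{2^\ell-1}\bigg).$$

*Proof.* Privacy is Lemma 6.2. Take $\alpha=\sigma\sqrt{2\ln(2/\beta)}$. Our parameters satisfy $\sigma=O_\ell(\tau\Lambda^{2^{\ell-1}-1}/\mu)$ and $\Lambda=O_\ell(\log^4(nk/\delta)/\varepsilon^2)$, which gives the stated bound. □

**Corollary 6.4.** *Under the same assumptions, for any public $G\ge1$ there is an $(\varepsilon,\delta)$-DP mechanism with the following guarantee. If $F_t^*\le kG$, then with probability at least $1-\beta$,*

$$0\le Q_t(\mathbf I)-\tilde Q_t\le O_\ell\bigg(F_t^*\Big(\frac{\log^3(nkG/\beta\delta)}{\varepsilon}\Big)^{2^\ell-1}\bigg).$$

*Proof.* Run $m=\lceil\log(kG)\rceil+1$ copies of Ramp with budgets $1,2,\dots,2^{m-1}$. Give each the parameters $\varepsilon/m$, $\delta/(3m)$ and $\beta/m$, and combine their answers as in Section 5.3. Some budget $\tau$ lies in $[F_t^*,2F_t^*]$, and for it $\bar Q_t^\tau(\mathbf I)=Q_t(\mathbf I)$. This gives the error bound.

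For privacy, replace $\mathbf I$ by $\mathbf I-h$ in one copy at a time, treating the other copies as part of the analyst. The $m$ steps give $(\varepsilon,e^\varepsilon\delta/3)$-indistinguishability, and $e^\varepsilon\le3$. □

## 7 Additional Discussion

A `GROUP BY` over a public list of groups is a session with one query per group. Corollaries 5.7 and 6.4 therefore bound each group's error by the exposure of its own contributors. A sum with signed weights can be asked as two queries, one for each sign. Several primary private relations can be treated as one set of users, as in Section 8 of [7].

Three questions remain open. First, Fade's error is proportional to $\varepsilon^{-2}$, while the lower bound in Section 4 is proportional to $\varepsilon^{-1}$. Second, we do not know whether quadratic budgets can be combined with Fade's linear dependence on the number of owners. Third, both mechanisms need $\delta>0$, whereas R2T and OPT² satisfy pure DP.

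We have not optimized the constants or evaluated the mechanisms experimentally. For a single query, OPT² has the better error bound. The gain from per-user accounting comes in long sessions.
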